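\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,parskip}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ps}{P_\star}
\newcommand{\Pt}{\widetilde{P}}
\newcommand{\Pu}{\overline{P}}
\newcommand{\Ph}{\widehat{P}}
\newcommand{\dt}{\widetilde{d}}
\newcommand{\Vl}{\underline{V}}
\newcommand{\Ql}{\underline{Q}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\reg}{\mathrm{reg}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Var}{\mathrm{Var}}
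\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Cover}{\mathrm{Cover}}

\title{Near-Optimal Batched Self-Play in Polynomial Time\\ via Layerwise Inverse Gap Weighting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Building on the layerwise exploration-exploitation tradeoff designed for contextual MDPs by \citet{qian2024}, we study self-play with few policy updates in zero-sum Markov games with horizon $H$, $S$ states, and $A$ and $B$ actions for the two players. \citet{qiao2024} obtained regret $\Ot(\sqrt{H^3S^2ABT})$ over $T$ rounds with $O(H+\log\log T)$ batches and exponential computation. They asked whether so few batches are compatible with optimal regret, for which the known lower bound is $\Omega(\sqrt{H^3S(A+B)T})$. We show that the extra factor of $S$ can be removed and that the product $AB$ cannot. We give a polynomial-time algorithm with $O(H+\log\log T)$ batches whose regret has leading term $\Ot(\sqrt{H^3SABT})$. We also prove that every algorithm with $M$ batches has regret $\Omega(\sqrt{H^3SABT}/M^{5/2})$. For large $T$, this determines the minimax regret at near-optimal batch complexity up to $\poly(H)$ and logarithmic factors. It also shows that avoiding the joint action space takes polynomially many batches.
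\end{abstract}

\section{Introduction}

Two-player zero-sum Markov games are the standard model of competitive reinforcement learning. In self-play, a learner controls both players of an unknown $H$-layer game for $T$ rounds. Its \emph{regret} is the total amount by which the deployed max-player policies could be exploited. Since a new deployment is often much more costly than a new trajectory, one would like to group the rounds into a few \emph{batches} and update the policies only between batches.

The special case of MDPs ($B=1$) is well understood. \citet{zhang2022} attain the minimax regret $\Ot(\sqrt{H^3SAT})$ with $O(H+\log\log T)$ batches in polynomial time, so limited adaptivity is essentially free. For games, \citet{qiao2024} left the corresponding question open:
\textit{Can a self-play algorithm have both optimal batch complexity and optimal regret?}

The known results fall short in different ways. Nash-VI \citep{liu2021} is efficient and has regret $\Ot(\sqrt{H^3SABT})$, but it updates after every round. The algorithm of \citet{qiao2024} uses $O(H+\log\log T)$ batches, which they show is nearly necessary. Its regret exceeds the lower bound of \citet{bai2020} by a factor $\sqrt{S\min\{A,B\}}$. It also takes exponential time, because it maintains a version space of policies.

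\begin{table}[t]
\centering
\caption{Leading terms of the max-player's regret over $T$ rounds, with per-step rewards in $[0,1]$.}
\smallskip
\begin{tabular}{cccc}
\hline
Result & Regret & Batches & Computation\\ \hline
Nash-VI \citep{liu2021} & $\Ot(\sqrt{H^3SABT})$ & $T$ & Polynomial\\
\citet{qiao2024} & $\Ot(\sqrt{H^3S^2ABT})$ & $O(H+\log\log T)$ & Exponential\\
TOFFEE (\textbf{this work}) & $\Ot(\sqrt{H^3SABT})$ & $O(H+\log\log T)$ & Polynomial\\ \hline
Lower bound \citep{bai2020} & $\Omega(\sqrt{H^3S(A+B)T})$ & Any & Any\\
Lower bound (\textbf{this work}) & $\Omega(\sqrt{H^3SABT}/M^{5/2})$ & $M$ & Any\\ \hline
\end{tabular}
\end{table}

We resolve both parts of this gap. Our algorithm TOFFEE (Algorithm~\ref{alg:main}) removes the factor $\sqrt S$ and runs in polynomial time. It starts from the LOLIPOP algorithm of \citet{qian2024}, which explores with few updates and no version space. Layer by layer, LOLIPOP selects policies that maximize the ratio of a \emph{trusted occupancy measure} to an estimated regret, and plays them by Inverse Gap Weighting (IGW). Three features make this idea work in games.
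(1) The regret of a policy in a game depends on how it answers deviations, so it is not a function of the occupancy measure. We therefore let the policy carry its estimated regret as a \emph{budget}, which is passed from layer to layer and forfeited if the opponent deviates. The ratio can then be maximized by linear programming.
(2) Budgets are nonnegative, so a multiplicative bound on the transitions is enough to propagate them. Only one value function per layer needs an accurate estimate, and this saves the factor $\sqrt S$.
(3) The trusted occupancy measure is dominated by the true one. Sample sizes can thus be fixed before a batch is run, which makes the estimates of different layers independent.

The remaining factor $\sqrt{\min\{A,B\}}$ turns out to be necessary. We prove that regret $\Ot(\sqrt{H^3S(A+B)T})$ requires $\widetilde\Omega(\min\{A,B\}^{1/5})$ batches. So the answer to the question is negative. Unlike in MDPs, limited adaptivity in games has a polynomial price.

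\section{Preliminaries}

\subsection{Problem Setup}

A game has state space $\cS$, action spaces $\cA$ and $\cB$ for the max-player and the min-player, horizon $H$, and a fixed initial state $s^1$. The three spaces have sizes $S$, $A$ and $B$. We call $z=(h,s,a,b)$ a \emph{cell}. We write $\cZ$ for the set of cells and $\cZ^h$ for those in layer $h$. A visit to $z$ produces a pair $(r,s')\in[0,1]\times\cS$ from an unknown distribution, with $\E[r]=r_\star(z)$ and $s'\sim\Ps(\cdot|z)$. For a nonnegative kernel $P$, let $Pf(z)=\sum_{s'}P(s'|z)f(s')$.

Set $V_\star^{H+1}=0$ and $Q_\star(z)=r_\star(z)+\Ps V_\star^{h+1}(z)$, and let $V_\star^h(s)$ be the value of the matrix game $Q_\star(h,s,\cdot,\cdot)$. We fix a Markov maximin policy $\mu_\star$, which satisfies
\begin{equation}\label{eq:maximin}
\textstyle\sum_a\mu_\star^h(a|s)\,Q_\star(h,s,a,b)\ge V_\star^h(s)\qquad\text{for all }h,s,b.
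\end{equation}

We use the general policies and the regret of \citet{qiao2024}. A policy chooses actions from the history of the round, including both players' past actions, and from a random seed. A \emph{joint policy} $\pi=(\mu,\nu)$ is a pair of policies that read the same seed. Shared randomness is also used by both earlier algorithms in Table~1. Let $V^\dagger(\mu)$ be the infimum of the expected return of $\mu$ over all history-dependent opponents that do not see the seed. If $(\mu_t,\nu_t)$ is deployed in round $t$, then
\[
\textstyle\reg(\mu)=V_\star^1(s^1)-V^\dagger(\mu)\in[0,H]\qquad\text{and}\qquad\Reg(T)=\sum_{t=1}^T\reg(\mu_t).
\]
As a supremum of linear functions, $\reg$ is convex under mixtures of policies.

\subsection{Batched Algorithms}

\begin{definition}
An $M$-batch algorithm divides the $T$ rounds into at most $M$ consecutive batches. At the start of each batch it chooses the length of the batch and a joint policy. That policy is run in every round of the batch, with a fresh seed each time.
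\end{definition}

Our algorithm fixes all lengths in advance. Our lower bound allows them to depend on past data.

\paragraph{Additional notation.} We write $x\lesssim y$ if $x\le Cy$ for a universal constant $C$, and $\langle d,g\rangle=\sum_z d(z)g(z)$. For a confidence parameter $\delta\in(0,1/2)$, let
\begin{gather*}
\iota=\log(8HS^2ABT/\delta),\qquad \kappa=1+1/H,\qquad D_0=45SH^2\iota,\\
\Gamma_1=H^3SAB\iota^2,\qquad\Gamma_2=H^5S^2AB\iota^2,\qquad R=\sqrt{\Gamma_1T}+\Gamma_2T^{1/4}.
\end{gather*}

\section{Related Works}

\paragraph{Batched reinforcement learning and inverse gap weighting.} The doubly logarithmic schedule is from \citet{cesa2013}. Layer-by-layer exploration with rare transitions removed appears in \citet{qiao2022} and \citet{zhang2022}. Restricting it to the first two epochs follows \citet{qiao2024}. IGW goes back to \citet{abe1999}. It was combined with rare updates by \citet{simchi2022} and with policy covers by \citet{foster2021}. \citet{qian2024} introduced its layerwise form with trusted occupancy measures, which \citet{hu2026} developed further for single-agent problems. We also borrow planning against simulated counts \citep{zanette2021}, pessimistic value iteration for games \citep{cui2022}, and subsampling according to estimated occupancies \citep{li2024}. Our budgets are a form of the promised values of \citet{abreu1990}. Such values were combined with correlation and punishment by \citet{letchford2012} to compute commitment strategies in known games.

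\paragraph{Self-play and the joint action space.} Fully adaptive algorithms can learn an equilibrium with a sample size that scales with $A+B$ \citep{bjy2020}. \citet{zhang2020} prove an $AB$ lower bound when sampling is done without knowledge of the reward. Our lower bound holds with known rewards and with many rounds of adaptivity. For $d\times d$ matrix games, \citet{hait2026} obtain duality gap $\Ot(d^2/\sqrt t)$ in round $t$ with $O(\log t)$ updates. \citet{zhang2026} obtains $\Ot(\sqrt{d/t})$ with no limit on updates. Our lower bound shows that the latter rate is impossible with polylogarithmically many batches. Its proof follows the hidden-chain method of \citet{nemirovski1994}.

\section{Main Results and Algorithm}\label{sec:alg}

We first outline the algorithm and state its guarantee, and then describe each component. The lemmas of this section are proved in Appendix~\ref{app:alg}.

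\subsection{Main Results}

\paragraph{Overview of Algorithm~\ref{alg:main}.} The algorithm runs in epochs and maintains two objects. A \emph{certificate} $(\Ql,\Pu)$, computed in the previous epoch, bounds the regret of the policies to be played. A \emph{trusted kernel} $\Pt$ predicts where these policies will go. The routine $\Cover$ trades one against the other, and returns a joint policy together with planned visit counts $D$. The first two epochs build $\Pt$ in $H$ segments, one per layer. Every epoch ends with a single batch that renews the certificate.

\begin{algorithm}[t]
\caption{Trusted Occupancies with Fallback For Elimination-free Exploration (TOFFEE)}
\label{alg:main}
\begin{algorithmic}[1]
\Require number of rounds $T$, confidence parameter $\delta$.
\State Initialize the certificate to $\Ql=0$, $\Pu=0$.
\For{epoch $m=1,2,\dots$, halting once $T$ rounds have been played,}
\State Let $n_m=\lceil T^{1-2^{-m}}\rceil$ and $\eta_m=n_m/R$.
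\If{$m\le2$}
\State Reset $\Pt=0$.
\For{segment $h=1,\dots,H$}
\State Compute $(\pi,D)=\Cover(\cZ^h,\lceil n_m/H\rceil,\eta_m)$ and run $\pi$ for $\lceil n_m/H\rceil$ rounds.
\State Set layer $h$ of $\Pt$ by \eqref{eq:kernels}.
\EndFor
\EndIf
\State Compute $(\pi,D)=\Cover(\cZ,n_m,\eta_m)$ and run $\pi$ for $n_m$ rounds.
\State Replace the certificate $(\Ql,\Pu)$ using \eqref{eq:kernels} and \eqref{eq:pess}.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
For $T\ge4$, Algorithm~\ref{alg:main} uses at most $2H+\lceil\log_2\log_2T\rceil+1$ batches of predetermined lengths. With probability at least $1-\delta$,
\[
\Reg(T)\lesssim\Big(\sqrt{H^3SABT}\,\iota+H^5S^2AB\,T^{1/4}\iota^2\Big)\log\log T.
\]
\end{theorem}

The leading term matches that of the fully adaptive Nash-VI. Theorem~\ref{thm:lower} shows that it is optimal in $S,A,B,T$ for this number of batches, up to logarithmic factors. The second term also improves on the $H^5S^3A^2B^2T^{1/4}$ term that arises from the elimination radius of \citet{qiao2024}. They show that $\Omega(H/\log_AT+\log\log T)$ batches are needed for $\sqrt T$ regret, so the number of batches is nearly optimal.

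\paragraph{Computational efficiency.} The algorithm solves $\poly(H,S,A,B,T)$ linear programs of polynomial size and performs polynomially many other arithmetic operations. It never enumerates policies. Details are in Appendix~\ref{app:compute}.

\subsection{Detailed Construction and Guarantees of Each Component}

We begin with the certificate. It consists of a function $\Ql:\cZ\to[0,H]$ and a nonnegative kernel $\Pu$. Let $\Vl^h(s)$ be the value of the matrix game $\Ql(h,s,\cdot,\cdot)$, with $\Vl^{H+1}=0$. The \emph{slack} of a cell is $\psi(z)=r_\star(z)+\Ps\Vl^{h+1}(z)-\Ql(z)$.

\begin{definition}\label{def:valid}
A certificate is \textbf{valid} if every cell $z$ either is \textbf{blank}, meaning $\Ql(z)=0$ and $\Pu(\cdot|z)=0$, or satisfies
\[
\textstyle0\le\psi(z)\le2,\qquad\Ps(\cdot|z)\le\Pu(\cdot|z),\qquad\sum_{s'}\Pu(s'|z)\le1+2/H.
\]
\end{definition}

The initial certificate is valid, since all its cells are blank. We measure a certificate by the budget it would charge to $\mu_\star$. Let $\lceil x\rceil_T$ denote $x$ rounded up to a multiple of $1/T$. With $z=(h,s,a,b)$ and $u_\star^{H+1}=\cE^{H+1}=0$, define
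\begin{equation}\label{eq:ustar}
\begin{split}
u_\star^h(s)&=\Big\lceil\max_b\sum_a\mu_\star^h(a|s)\big[\Vl^h(s)-\Ql(z)+\Pu u_\star^{h+1}(z)\big]\Big\rceil_T,\\
\cE^h(s)&=u_\star^h(s)+V_\star^h(s)-\Vl^h(s).
\end{split}
\end{equation}
We call $\cE^1(s^1)$ the \emph{error} of the certificate. These quantities appear only in the analysis.

\begin{lemma}\label{lem:cert}
For a valid certificate, $u_\star^h\ge0$, $\Vl^h\le V_\star^h$ and $\cE^h\le30H$ for all $h$. Moreover,
\begin{equation}\label{eq:rec}
\cE^h(s)\le\frac1T+\max_b\sum_a\mu_\star^h(a|s)\,\varphi(z),\qquad
\varphi(z)=\begin{cases}H&\text{if $z$ is blank},\\ \psi(z)+\Pu\cE^{h+1}(z)&\text{otherwise.}\end{cases}
\end{equation}
\end{lemma}

Next we construct the explorative policies. For a substochastic kernel $\Pt$, the \textbf{trusted occupancy measure} $\dt^\pi(z)$ is the probability that $\pi$ visits $z$ when transitions follow $\Pt$ and the missing mass ends the round. Our policies ignore realized rewards, so this is well defined. Let $d_\star^\pi$ be the true occupancy measure. If $\Pt\le\Ps$, then comparing the probabilities of individual paths gives $\dt^\pi\le d_\star^\pi$.

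Fix an exploration reward $g:\cZ\to[0,1]$, and let $\cU=\{0,1/T,2/T,\dots,30H\}$ be the set of budgets. Put $F^{H+1}=0$. For $h=H,\dots,1$ and each $(s,u)\in\cS\times\cU$, let $F^h(s,u)$ be the value of the linear program
\begin{align}
\max_{p\in\Delta(\cA\times\cB),\ q\ge0}\quad&\sum_{a,b}\Big[p(a,b)\,g(z)+\sum_{s',u'}q(a,b,s',u')\,\Pt(s'|z)\,F^{h+1}(s',u')\Big]\notag\\
\text{subject to}\quad&\sum_{u'\in\cU}q(a,b,s',u')=p(a,b)\quad\text{for all }a,b,s',\text{ and, for all }b'\in\cB,\notag\\
&\sum_{a,b}p(a,b)\,\Ql(z')-\sum_{a,s',u'}q(a,b',s',u')\,\Pu(s'|z')\,u'\ \ge\ \Vl^h(s)-u,\label{eq:lp}
\end{align}
where $z=(h,s,a,b)$ and $z'=(h,s,a,b')$. The program is feasible: let the first marginal of $p$ be maximin for $\Ql(h,s,\cdot,\cdot)$, and put all of $q$ on $u'=0$.

The solutions define a joint policy $\pi[u]=(\mu[u],\nu[u])$ for each initial budget $u$. At layer $h$, state $s$ and current budget $u$, the players use the seed to draw $(a,b)\sim p$ and play it. After seeing $s'$, they draw the next budget from $q(a,b,s',\cdot)/p(a,b)$. If the opponent's observed action differs from $b$, the max-player instead falls back to budget $0$. The next lemma says that the budget bounds the estimated regret, and that a budget of $u_\star^1(s^1)$ buys at least as much exploration as $\mu_\star$ can provide.

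\begin{lemma}\label{lem:plan}
Suppose the certificate is valid. Then for all $u\in\cU$,
\[
V^\dagger(\mu[u])\ge\Vl^1(s^1)-u\qquad\text{and}\qquad\langle\dt^{\pi[u]},g\rangle=F^1(s^1,u).
\]
Moreover, $F^1(s^1,u_\star^1(s^1))\ge\langle\dt^{\mu_\star,\nu},g\rangle$ for every deterministic Markov policy $\nu$.
\end{lemma}

We now define $\Cover(\cZ',n,\eta)$ for a set of cells $\cZ'$. Start from $D^{(1)}\equiv1$. For $i=1,\dots,n$, solve the programs above with $g_i(z)=\mathbf 1(z\in\cZ')/D^{(i)}(z)$, and choose
\begin{equation}\label{eq:igw}
u_i\in\arg\max_{u\in\cU}\frac{F^1(s^1,u)}{1+\eta u}.
\end{equation}
Let $\pi_i$ play $\pi[u_i]$ with the inverse gap weight $1/(1+\eta u_i)$, and $\pi[0]$ with the remaining probability. Set $D^{(i+1)}=D^{(i)}+\dt^{\pi_i}$. The routine returns the uniform mixture $\pi$ of $\pi_1,\dots,\pi_n$ and the planned counts $D=D^{(n+1)}=1+n\dt^\pi$. It does not interact with the game.

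\begin{lemma}\label{lem:cover}
Suppose the certificate is valid with error $\cE$, and let $n\le T$. Then the max-player's part $\mu$ of the output of $\Cover(\cZ',n,\eta)$ satisfies $\reg(\mu)\le\cE+1/\eta$. For every deterministic Markov policy $\nu$,
\[
\sum_{z\in\cZ'}\frac{\dt^{\mu_\star,\nu}(z)}{D(z)}\le\frac{2\iota\,|\cZ'|\,(1+\eta\cE)}{n}.
\]
\end{lemma}

Finally we describe the estimators. In a batch with planned counts $D$, call $z\in\cZ'$ \emph{known} if $D(z)\ge D_0$. For a known cell we use exactly the first $k(z)=\lfloor D(z)/4\rfloor$ samples collected at $z$ in this batch. Let $\Ph(\cdot|z)$ be their empirical next-state distribution, and let $\beta(z)=3H\iota/k(z)$. Set
\begin{equation}\label{eq:kernels}
\Pt(s'|z)=\frac{(\Ph(s'|z)-\beta(z))_+}{1+1/(4H)},\qquad\Pu(s'|z)=\frac{\Ph(s'|z)+\beta(z)}{1-1/(4H)}.
\end{equation}
Segments compute only $\Pt$, and the last batch of an epoch computes only $\Pu$ and $\Ql$. Thus a transition is trusted when it appears more than $3H\iota$ times among the samples used.

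We compute $\Ql$ backward in $h$. Let $\bar y(z)$ and $\widehat v(z)$ be the sample mean and the unbiased sample variance of $r+\Vl^{h+1}(s')$ over the $k(z)$ samples, and set
\begin{equation}\label{eq:pess}
\Ql(z)=(\bar y(z)-w(z))_+,\qquad w(z)=\sqrt{\frac{2\widehat v(z)\iota}{k(z)}}+\frac{7H\iota}{3(k(z)-1)}.
\end{equation}
All estimates are set to zero at cells that are not known, and at known cells that received fewer than $k(z)$ samples.

\begin{lemma}\label{lem:est}
With probability at least $1-\delta$, the following hold after every completed batch.
\begin{enumerate}
\item[(i)] After a segment $h$, for all $z\in\cZ^h$ and $f:\cS\to[0,1]$, we have $\Pt(\cdot|z)\le\Ps(\cdot|z)$ and
\[
\Ps f(z)\le\kappa\Pt f(z)+D_0/D(z).
\]
\item[(ii)] After the last batch of an epoch, the new certificate is valid, and its blank cells are those with $D(z)<D_0$. For all other cells and all $f:\cS\to[0,1]$,
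\[
\Pu f(z)\le\kappa\Ps f(z)+\frac{D_0}{D(z)},\qquad
\psi(z)\lesssim\sqrt{\frac{\Var_z(r+\Vl^{h+1}(s'))\,\iota}{D(z)}}+\frac{H\iota}{D(z)},
\]
where $\Var_z$ is the variance under the true distribution of $(r,s')$ at $z$.
\end{enumerate}
\end{lemma}

\section{Regret Analysis}\label{sec:regret}

Let $\cE_m$ be the error of the certificate produced by epoch $m$, with $\cE_0$ that of the initial certificate. Put $\rho_m=1+\eta_m\cE_{m-1}$. The guarantees of Section~\ref{sec:alg} combine into the following bound for one epoch. Complete proofs are in Appendix~\ref{app:regret}.

\begin{lemma}\label{lem:epoch}
On the event of Lemma~\ref{lem:est}, for every completed epoch $m$ and $j=\min\{m,2\}$,
\[
\cE_m\lesssim\sqrt{\frac{\Gamma_1\rho_m}{n_m}}+\frac{\Gamma_2\rho_m}{n_m}+\frac{\Gamma_2\rho_j}{n_j}.
\]
\end{lemma}

\paragraph{Proof sketch.} Lemma~\ref{lem:est} lets us replace $\Pu$ by $\Pt$ in \eqref{eq:rec}, at the cost of a factor $\kappa^3$ per layer and terms of order $1/D(z)$. Unrolling the recursion leaves a sum of Bernstein widths under $\dt^{\mu_\star,\nu}$ for some $\nu$. Lemma~\ref{lem:cover} and a bound on the total variance control this sum.

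By Lemma~\ref{lem:cover}, each round of epoch $m$ costs at most $\rho_m/\eta_m$, so the epoch costs $O(\rho_mR)$. Since $\rho_m$ enters the main term of Lemma~\ref{lem:epoch} through a square root, the sequence $\rho_m$ stays bounded. This gives Theorem~\ref{thm:upper}.

\section{Lower Bound: Few Batches Force the Joint Action Space}\label{sec:lower}

We now show that the product $AB$ in Theorem~\ref{thm:upper} is necessary. The proof is in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:lower}
Let $H\ge3$, $S\ge4$, $\min\{A,B\}\ge17M$ and $T\ge HSAB$. For every $M$-batch algorithm, there is a game with known deterministic rewards on which
\[
\E[\Reg(T)]\gtrsim\frac{\sqrt{H^3SABT}}{M^{5/2}}.
\]
The same bound holds for matrix games ($H=S=1$) with unknown Bernoulli rewards.
\end{theorem}

\paragraph{The hard instance.} The payoff matrix hides a chain of rows $a_0,\dots,a_M$. One known column forces a near-optimal policy to put mass on $a_0$. For each $i\ge1$, a hidden column forces it to put nearly as much mass on $a_i$ as on $a_{i-1}$. An adaptive learner can follow the chain by scanning one row or column at a time. A learner with $M$ batches cannot reach the end in this way, and to skip ahead it must search the whole matrix.

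\paragraph{Consequences.} Suppose an $M$-batch algorithm has expected regret at most $\Lambda\sqrt{H^3S(A+B)T}$ on every game, with $\Lambda\ge1$ and $H,S,T$ as in the theorem. Then either $17M>\min\{A,B\}$ or the theorem applies. In both cases
\[
M\gtrsim(\min\{A,B\}/\Lambda^2)^{1/5}.
\]
Lower-order terms of the form $\poly(H,S,A,B)\,T^{1/2-c}$ do not help, since $T$ may be taken to be an arbitrarily large polynomial. For $d\times d$ matrix games we obtain a strict separation. Summing the guarantee of \citet{zhang2026} gives regret $\Ot(\sqrt{dT})$ with full adaptivity, while polylogarithmically many batches force $\widetilde\Omega(d\sqrt T)$.

\section{Discussion}

We have determined how the regret of self-play depends on $S,A,B,T$ at near-optimal batch complexity, and attained this dependence in polynomial time. Several questions remain.

\paragraph{The exact tradeoff.} We do not know whether the exponent $5/2$ in Theorem~\ref{thm:lower} is tight. Because our algorithm uses about $2H$ batches, the leading terms of our two bounds differ by $H^{5/2}$ and logarithmic factors.

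\paragraph{Charging both players.} As in \citet{qiao2024}, the min-player is free to explore. Our lower bound also applies to the cumulative duality gap, which is larger, but our upper bound does not.

\paragraph{Simpler policies.} Our policies use a shared seed and one scalar of memory. It is open whether the same guarantee can be attained efficiently with independent Markov policies.

\appendix

\section{Technical Tools}

\begin{lemma}[Theorems 4 and 10 of \citealp{maurer2009}]\label{lem:mp}
Let $Y_1,\dots,Y_k\in[0,H]$ be i.i.d.\ with $k\ge2$, sample mean $\bar y$ and unbiased sample variance $\widehat v$. With probability at least $1-5e^{-\iota}$,
\[
|\bar y-\E Y_1|\le\sqrt{\frac{2\widehat v\iota}{k}}+\frac{7H\iota}{3(k-1)}\qquad\text{and}\qquad\sqrt{\widehat v}\le\sqrt{\Var(Y_1)}+H\sqrt{\frac{2\iota}{k-1}}.
\]
\end{lemma}

The usual bound on the total variance holds against any opponent.

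\begin{lemma}\label{lem:var}
Let $\sigma^2(z)=1+\Var_z(V_\star^{h+1}(s'))$. For every Markov policy $\nu$, we have $\langle d_\star^{\mu_\star,\nu},\sigma^2\rangle\le3H^2$.
\end{lemma}

\begin{proof}
Along a trajectory of $(\mu_\star,\nu)$ with cells $z^h$, write $X_h=V_\star^h(s^h)$ and $W_h=\Ps V_\star^{h+1}(z^h)$. Since $X_{H+1}=0$, the expected sum of the variances is
\[
\textstyle\sum_{h}\E[X_{h+1}^2-W_h^2]\le\sum_h\E[X_h^2-W_h^2].
\]
By \eqref{eq:maximin}, $\E[W_h\mid s^h]\ge(X_h-1)_+$. Jensen's inequality gives $\E[W_h^2\mid s^h]\ge(X_h-1)_+^2\ge X_h^2-2H$. The sum is therefore at most $2H^2$, and the constant in $\sigma^2$ adds $H$.
\end{proof}

\section{Proofs from Section~\ref{sec:alg}}\label{app:alg}

\begin{proof}[Proof of Lemma~\ref{lem:cert}]
We argue backward in $h$. Every cell has $\psi(z)\ge0$, including the blank ones. So $\Vl^{h+1}\le V_\star^{h+1}$ implies $\Ql\le Q_\star$ on layer $h$, and hence $\Vl^h\le V_\star^h$. Also $\min_b\sum_a\mu_\star^h(a|s)\Ql(z)\le\Vl^h(s)$, so $u_\star^{h+1}\ge0$ implies $u_\star^h\ge0$.

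Add $V_\star^h(s)-\Vl^h(s)$ to the definition of $u_\star^h(s)$ and apply \eqref{eq:maximin}. This gives
\[
\cE^h(s)\le\frac1T+\max_b\sum_a\mu_\star^h(a|s)\big[Q_\star(z)-\Ql(z)+\Pu u_\star^{h+1}(z)\big].
\]
At a blank cell the bracket equals $Q_\star(z)\le H$. At any other cell it equals
\[
\psi(z)+\Ps(V_\star^{h+1}-\Vl^{h+1})(z)+\Pu u_\star^{h+1}(z)\le\psi(z)+\Pu\cE^{h+1}(z).
\]
This proves \eqref{eq:rec}. It follows that $\|\cE^h\|_\infty\le\max\{H+1,\ 3+(1+2/H)\|\cE^{h+1}\|_\infty\}$. By induction,
\[
\|\cE^h\|_\infty\le(1+2/H)^{H-h}\big(H+3(H-h+1)\big)\le4e^2H\le30H.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:plan}]
We show by backward induction that, from layer $h$, state $s$ and budget $u$, the max-player collects at least $\Vl^h(s)-u$ in expectation. We allow the opponent to know $u$ and all earlier draws, but not the current or future draws. The claim is trivial for $h=H+1$.

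The opponent's action is independent of the current draw $(a,b)$, so we may condition on it being $b'$. Let $p(a)=\sum_bp(a,b)$ and $z'=(h,s,a,b')$. The next budget is zero unless $b=b'$. Given $a$ and $s'$, its mean is therefore
\[
\textstyle U_a(s')=\sum_{u'}q(a,b',s',u')\,u'/p(a)\ge0.
\]
By induction, and because rewards are nonnegative, the expected return given $a$ is at least
\[
\max\big\{0,\ r_\star(z')+\Ps(\Vl^{h+1}-U_a)(z')\big\}\ \ge\ \Ql(z')-\Pu U_a(z').
\]
The inequality holds at a blank cell because its right side is zero. At other cells it follows from $\psi\ge0$ and $\Ps\le\Pu$. Averaging over $a$ gives the left side of \eqref{eq:lp}, which is at least $\Vl^h(s)-u$.

Under $\pi[u]$ the min-player never deviates. The objective of the program is then the Bellman equation for reward $g$ and kernel $\Pt$, so $\langle\dt^{\pi[u]},g\rangle=F^1(s^1,u)$.

For the last claim, Lemma~\ref{lem:cert} gives $0\le u_\star^h\le\cE^h\le30H$, so $u_\star^h(s)\in\cU$. In the program for $(h,s,u_\star^h(s))$, take
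\[
p(a,b)=\mu_\star^h(a|s)\,\mathbf 1(b=\nu^h(s)),\qquad q(a,b,s',u')=p(a,b)\,\mathbf 1(u'=u_\star^{h+1}(s')).
\]
For every $b'$, the left side of \eqref{eq:lp} is at least $\sum_a\mu_\star^h(a|s)[\Ql(z')-\Pu u_\star^{h+1}(z')]$. By \eqref{eq:ustar}, this is at least $\Vl^h(s)-u_\star^h(s)$, so the choice is feasible. By backward induction, $F^h(s,u_\star^h(s))$ is at least the value of $(\mu_\star,\nu)$ from $(h,s)$ under $g$ and $\Pt$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cover}]
The initial budget of $\pi_i$ has mean $u_i/(1+\eta u_i)\le1/\eta$. Lemma~\ref{lem:plan} and convexity give
\[
\reg(\mu)\le V_\star^1(s^1)-\Vl^1(s^1)+1/\eta\le\cE+1/\eta.
\]
Next, use \eqref{eq:igw}, Lemma~\ref{lem:plan}, $u_\star^1(s^1)\le\cE$ and $D^{(i)}\le D$. For each $i$, with $F$ computed from $g_i$,
\[
\langle\dt^{\pi_i},g_i\rangle\ge\frac{F^1(s^1,u_i)}{1+\eta u_i}\ge\frac{F^1(s^1,u_\star^1(s^1))}{1+\eta\cE}\ge\frac1{1+\eta\cE}\sum_{z\in\cZ'}\frac{\dt^{\mu_\star,\nu}(z)}{D(z)}.
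\]
On the other hand, $x\le2\log(1+x)$ on $[0,1]$, so
\[
\sum_{i=1}^n\langle\dt^{\pi_i},g_i\rangle\le2\sum_{z\in\cZ'}\sum_{i=1}^n\log\frac{D^{(i+1)}(z)}{D^{(i)}(z)}\le2|\cZ'|\log(1+n)\le2\iota|\cZ'|.
\]
Summing the lower bound over $i$ and comparing completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:est}]
Fix a batch and condition on the past. Assume that no failure has occurred so far, so the current trusted kernel satisfies $\Pt\le\Ps$. The policy $\pi$, the known cells and the numbers $k(z)$ are now deterministic. Each known cell satisfies
\begin{equation}\label{eq:k}
k(z)\ge D(z)/5\ge9SH^2\iota,\qquad3S\beta(z)\le\frac{D_0}{HD(z)}\le\frac1H.
\end{equation}
Generate the batch by drawing, independently for each cell, an i.i.d.\ list of outcomes $(r,s')$. The $i$-th visit to a cell reads the $i$-th entry of its list. We analyze the estimators computed from the first $k(z)$ entries of the lists. They agree with those of the algorithm whenever every known cell is visited at least $k(z)$ times.

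\emph{Counts.} The number of visits to a known cell is binomial, with mean $nd_\star^\pi(z)\ge n\dt^\pi(z)=D(z)-1$. This is at least $\max\{2k(z),44\iota\}$. By the Chernoff bound, there are fewer than $k(z)$ visits with probability at most $e^{-\iota}$.

\emph{Kernels.} Fix a known $z$ and a state $s'$. By Bernstein's inequality and AM-GM, with probability at least $1-2e^{-\iota}$,
\[
|\Ph(s'|z)-\Ps(s'|z)|\le\sqrt{\frac{2\Ps(s'|z)\iota}{k(z)}}+\frac{\iota}{k(z)}\le\frac{\Ps(s'|z)}{4H}+\beta(z).
\]
Since $(4H+1)/(4H-1)\le\kappa$, the estimators \eqref{eq:kernels} then satisfy, entrywise,
\[
\Pt\le\Ps\le\kappa\Pt+3\beta\qquad\text{and}\qquad\Ps\le\Pu\le\kappa\Ps+3\beta.
\]
With \eqref{eq:k}, this gives (i) at known cells, the bound on $\Pu f$ in (ii), and $\sum_{s'}\Pu(s'|z)\le1+2/H$. At the other cells, (i) holds because $\Pt(\cdot|z)=0$ and $D_0/D(z)>1$.

\emph{Values.} The function $\Vl^{h+1}$ takes values in $[0,H-h]$ and depends only on the lists of layers after $h$. Conditionally on those lists, Lemma~\ref{lem:mp} applies to $Y=r+\Vl^{h+1}(s')$ at each known cell of layer $h$. Since $\E Y\ge0$, it yields
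\[
0\le\psi(z)\le2w(z)\lesssim\sqrt{\Var_z(Y)\,\iota/k(z)}+H\iota/k(z).
\]
By \eqref{eq:k}, this is the bound on $\psi$ in (ii). Moreover, $\widehat v(z)\le H^2/2$ and \eqref{eq:k} give $w(z)\le1/3+7/24\le1$. Thus the certificate is valid.

The failure probability is at most $(2S+6)e^{-\iota}\le8Se^{-\iota}$ for each cell and batch. A union bound over $HSAB$ cells and at most $T$ batches gives $\delta$.
\end{proof}

\section{Proofs from Section~\ref{sec:regret}}\label{app:regret}

\begin{proof}[Proof of Lemma~\ref{lem:epoch}]
Let $D$ be the planned counts of the last batch of epoch $m$, and consider the certificate computed from that batch. The trusted kernel $\Pt$ in use was built in epoch $j$. For $z\in\cZ^h$, let $D^\circ(z)$ be the planned count of $z$ in segment $h$ of epoch $j$.

Layer $h$ of a trusted occupancy measure depends only on the earlier layers of $\Pt$, and these were already fixed when segment $h$ was planned. We may therefore apply Lemma~\ref{lem:cover} to each of the $H$ segments, as well as to the last batch. For every deterministic Markov $\nu$, this gives
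\begin{equation}\label{eq:cov}
\sum_z\frac{\dt^{\mu_\star,\nu}(z)}{D(z)}\le\frac{2\iota HSAB\,\rho_m}{n_m},\qquad
\sum_z\frac{\dt^{\mu_\star,\nu}(z)}{D^\circ(z)}\le\frac{2\iota H^2SAB\,\rho_j}{n_j}.
\end{equation}

We next bound $\varphi(z)$ in \eqref{eq:rec}. Below, $C$ denotes universal constants. Since $0\le V_\star^{h+1}-\Vl^{h+1}\le\min\{H,\cE^{h+1}\}$,
\[
\Var_z(r+\Vl^{h+1}(s'))\le3\sigma^2(z)+3H\,\Ps\cE^{h+1}(z).
\]
At a cell that is not blank, Lemma~\ref{lem:est}(ii), AM-GM and $\cE^{h+1}\le30H$ give
\begin{align*}
\psi(z)&\le C\sqrt{\frac{\sigma^2(z)\iota}{D(z)}}+\frac{CH^2\iota}{D(z)}+\frac1H\Ps\cE^{h+1}(z),\\
\Pu\cE^{h+1}(z)&\le\kappa\Ps\cE^{h+1}(z)+\frac{30HD_0}{D(z)}.
\end{align*}
Lemma~\ref{lem:est}(i) gives $\Ps\cE^{h+1}(z)\le\kappa\Pt\cE^{h+1}(z)+30HD_0/D^\circ(z)$. At a blank cell, $\varphi(z)=H\le HD_0/D(z)$. Since $\kappa+1/H\le\kappa^2$, every cell satisfies
\[
\varphi(z)\le\xi(z)+\kappa^3\Pt\cE^{h+1}(z),\qquad
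\xi(z)=C\bigg(\sqrt{\frac{\sigma^2(z)\iota}{D(z)}}+\frac{HD_0}{D(z)}+\frac{HD_0}{D^\circ(z)}\bigg).
\]
Let $\nu^h(s)$ attain the maximum in \eqref{eq:rec}. Unrolling the recursion and using $\kappa^{3H}\le e^3$, we obtain
\[
\cE_m\le e^3\big(H/T+\langle\dt^{\mu_\star,\nu},\xi\rangle\big).
\]
By Cauchy--Schwarz, $\dt^{\mu_\star,\nu}\le d_\star^{\mu_\star,\nu}$, Lemma~\ref{lem:var} and \eqref{eq:cov},
\[
\sum_z\dt^{\mu_\star,\nu}(z)\sqrt{\frac{\sigma^2(z)\iota}{D(z)}}\le\sqrt{3H^2\iota\cdot\frac{2\iota HSAB\,\rho_m}{n_m}}=\sqrt{\frac{6\Gamma_1\rho_m}{n_m}}.
\]
By \eqref{eq:cov}, the other two terms of $\xi$ contribute $O(\Gamma_2\rho_m/n_m)$ and $O(\Gamma_2\rho_j/n_j)$. Finally, $H/T\le\Gamma_2\rho_m/n_m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
For $m\ge\log_2\log_2T$ we have $n_m\ge T/2$. So there are $N\le\lceil\log_2\log_2T\rceil+1$ epochs, and at most $2H+N$ batches.

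If $T\le H^2$, or if $T$ is below a universal constant, then $\Reg(T)\le HT\lesssim R$. Assume that neither holds, and work on the event of Lemma~\ref{lem:est}. Then $n_m\ge H$, so epoch $m$ has at most $3n_m$ rounds. By Lemma~\ref{lem:cover}, each of them costs at most $\cE_{m-1}+1/\eta_m=\rho_mR/n_m$. Hence
\[
\textstyle\Reg(T)\le3R\sum_{m=1}^N\rho_m,
\]
and it remains to show that $\rho_m\lesssim1$.

We have $\rho_1\le61$, because $\cE_0\le30H$, $n_1\le2\sqrt T$ and $R\ge H\sqrt T$. For $j=\min\{m,2\}$, the schedule satisfies
\[
n_{m+1}\le2\sqrt{Tn_m},\qquad n_{m+1}/n_m\le2T^{2^{-m-1}},\qquad n_{m+1}/n_j\le2T^{1/4}.
\]
Multiplying Lemma~\ref{lem:epoch} by $\eta_{m+1}=n_{m+1}/R$ therefore gives, for a universal constant $C$,
\[
\rho_{m+1}\le1+C\big(\sqrt{\rho_m}+T^{2^{-m-1}-1/4}\rho_m+\rho_j\big).
\]
The case $m=1$ shows that $\rho_2\lesssim1$. For $m\ge2$, the power of $T$ is at most $T^{-1/8}$, and we may assume $CT^{-1/8}\le1/4$. Since $C\sqrt{\rho_m}\le\rho_m/4+C^2$, we get
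\[
\rho_{m+1}\le\rho_m/2+1+C^2+C\rho_2.
\]
Thus $\rho_m\lesssim1$ uniformly in $m$.
\end{proof}

\section{Proofs from Section~\ref{sec:lower}}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We construct a random game and bound the regret on average over it.

\emph{A hidden chain.} Fix a row $a_0$ and a column $b_0$. Draw distinct rows $a_1,\dots,a_M$ uniformly from $\cA\setminus\{a_0\}$. Independently, draw distinct columns $b_1,\dots,b_M$ uniformly from $\cB\setminus\{b_0\}$. Define $G\in[-1,1]^{\cA\times\cB}$ by
\[
G(a,b_0)=\mathbf 1(a=a_0)-\frac1{M+1},\qquad G(a,b_i)=\mathbf 1(a=a_i)-\mathbf 1(a=a_{i-1})\quad(1\le i\le M),
\]
with all other columns zero. The uniform distribution on $a_0,\dots,a_M$ has payoff zero against every column. For any $x\in\Delta(\cA)$, the payoffs against $b_0,\dots,b_M$ sum to $x(a_M)-1/(M+1)$. Since a zero column also exists,
\begin{equation}\label{eq:chain}
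\min_b\sum_ax(a)G(a,b)\le-\frac1{2(M+1)^2}\,\mathbf 1\Big(x(a_M)<\frac1{2(M+1)}\Big).
\end{equation}

\emph{The game.} Let $H'=\lfloor H/3\rfloor$. The states are a waiting state $s^1$, two absorbing states called good and bad, and $S-3$ playing states. At layer $h\le H'$, regardless of the actions, the waiting state is left with probability $1/(H'-h+1)$ for a uniformly random playing state. A \emph{site} is a playing state together with a layer in $\{2,\dots,H'+1\}$. Each round visits exactly one of the $J=H'(S-3)$ sites, uniformly at random.

Each site $y$ has an independent copy $G_y$ of $G$. Playing $(a,b)$ there leads to the good state with probability $1/2+\varepsilon G_y(a,b)$, and to the bad state otherwise, where
\[
\varepsilon=\sqrt{\frac{JAB}{256MT}}\le\frac1{16}.
\]
The reward is $1$ in the good state during the last $H'$ layers, and $0$ elsewhere. These layers come after all sites, since $2H'+1\le H$.

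Playing uniformly on the chain of each site shows that $V_\star^1(s^1)\ge H'/2$. Let $x_{t,y}$ be the action distribution of $\mu_t$ at site $y$ when the opponent plays $b_0$ in the waiting state. It is determined by $\mu_t$ alone. An opponent who then plays the best column at each site shows, by \eqref{eq:chain}, that
\begin{equation}\label{eq:lbreg}
\reg(\mu_t)\ge\frac{H'\varepsilon}{2(M+1)^2}\cdot\frac1J\sum_y\mathbf 1(\mathcal F_{t,y}),
\end{equation}
where $\mathcal F_{t,y}$ is the event that $x_{t,y}$ gives mass less than $1/(2(M+1))$ to the last row of the chain at $y$.

\emph{Revealing one entry per batch.} Fix a site $y$, and list its chain as
\[
(c_0,c_1,\dots,c_{2M})=(a_0,b_1,a_1,\dots,b_M,a_M).
\]
Let $e_i$ be the matrix entry whose row and column are $c_{i-1}$ and $c_i$, in the appropriate order. Then $e_1,\dots,e_{2M}$ are exactly the nonzero entries of $G_y$ outside column $b_0$.

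Let $\mathbb P$ be the joint law of the chains and the interaction, including the algorithm's randomness. Let $\mathbb Q$ be the same law with one change: during batch $m$, the entries $e_i$ with $i>m$ at site $y$ are \emph{masked}, that is, replaced by zero.

Under $\mathbb Q$, the history up to and including the choices made at the start of batch $m$ depends on this chain only through $c_0,\dots,c_{m-1}$. Condition on that history and on those indices. Then $c_m,\dots,c_{2M}$ still have their prior conditional law. In particular, each masked entry is uniform over a set of at least $(A-M)(B-M)\ge AB/4$ entries, and $a_M$ is uniform over at least $A-M\ge16M$ rows.

The conditioning determines which rounds belong to batch $m$ and which policy they use. In each such round, the site and the actions played there depend only on a fresh seed and on the moves from the waiting state. They are therefore independent of $c_m,\dots,c_{2M}$. So each round plays a masked entry at $y$ with $\mathbb Q$-probability at most $\frac1J\cdot2M\cdot\frac4{AB}$.

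Only these plays distinguish $\mathbb Q$ from $\mathbb P$, and each contributes
$\mathrm{KL}(\mathrm{Ber}(\tfrac12)\,\|\,\mathrm{Ber}(\tfrac12\pm\varepsilon))\le4\varepsilon^2$.
By the chain rule,
\[
\mathrm{KL}(\mathbb Q\,\|\,\mathbb P)\le T\cdot\frac{8M}{JAB}\cdot4\varepsilon^2=\frac18.
\]
By Pinsker's inequality, the total variation distance between the two laws is at most $1/4$.

\emph{Conclusion.} At most $2(M+1)\le4M$ rows have mass at least $1/(2(M+1))$ under $x_{t,y}$. Under $\mathbb Q$, the row $a_M$ is conditionally uniform over at least $16M$ rows. Hence $\mathbb Q(\mathcal F_{t,y})\ge3/4$, and so $\mathbb P(\mathcal F_{t,y})\ge1/2$. Summing \eqref{eq:lbreg} over $t$ gives
\[
\E[\Reg(T)]\ge\frac{TH'\varepsilon}{16M^2}=\frac{H'\sqrt{JABT}}{256\,M^{5/2}}.
\]
Some fixed choice of the chains attains this average. The claim follows from $H'\ge H/5$ and $J\ge HS/20$.

For matrix games, use a single site with Bernoulli rewards of mean $1/2+\varepsilon G(a,b)$. The same argument applies with $H'=J=1$.
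\end{proof}

\section{Computation}\label{app:compute}

The budget set has $|\cU|=30HT+1$ elements. One iteration of $\Cover$ solves $HS|\cU|$ linear programs, each with $O(SAB|\cU|)$ nonnegative variables and $O(SAB)$ further constraints. The maximizer in \eqref{eq:igw} is found by scanning $\cU$. The measure $\dt^{\pi_i}$ is computed by one forward pass over the pairs $(s,u)$. There are at most $2T$ iterations in total, since every batch except possibly the last is run in full. Each certificate requires solving $HS$ matrix games. To run a joint policy, one draws the index $i$ and then samples from the stored solutions $(p,q)$ at each layer.

\end{document}
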